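# On the size of training systems for correct concept learning in description logics

Claude

*Autonomous unpublished manuscript*

**Abstract** Divroodi, Ha, Nguyen and Nguyen proved that every concept of $\mathcal{ALC}$ with inverse roles, bounded number restrictions and local reflexivity can be learned correctly from some finite training system. Their training systems have non-elementary size, and their proof does not cover nominals or the universal role. In this paper, we treat every combination of these five features and unbounded number restrictions. We require that correct additional data never mislead the learner. Learning is then possible unless the logic combines inverse roles and counting with nominals or the universal role. In every other case, the optimal amount of data for targets of length $n$ is $2^{\Theta(\sqrt{n\log n})}$, $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$ or $2^{\Theta(n^2)}$, and we determine which. The learner returns a shortest concept equivalent to the target and needs only $\Theta(n)$ labelled elements. In the last three cases, the optimal amount of data also suffices for a polynomial-time learner.

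**Keywords** Concept learning · Description logics · Characteristic samples · Small models

## 1 Introduction

Divroodi et al. [11] showed that a concept of a description logic (DL) can be recovered, up to equivalence, from well-chosen finite data. In this paper, we determine how large those data must be and for which logics they exist.

A DL describes objects through their attributes and their links to other objects. Of the three settings for concept learning listed in [11], two start from a knowledge base. We work in the remaining one.

- *Setting 3* The input is a finite interpretation with some elements labelled positive and some negative. The output is a concept that holds at the former and fails at the latter.

The labels come from an unknown *target* concept. The output is *correct* if it agrees with the target in all interpretations, including those that the learner has not seen.

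### 1.1 Related work on learnability in traditional machine learning

Gold introduced identification by enumeration [13] and the study of characteristic samples [14]. A sample is characteristic if the learner succeeds on it and on every correctly labelled extension of it. Goldman and Mathias [15] used this condition to exclude collusion between teacher and learner, and they derived teachers from query learners. Kirkpatrick et al. [19] characterized the condition by a non-clashing property and gave a counting bound that we adapt.

De la Higuera [18] showed that characteristic samples must be large when short descriptions differ only on large examples. We use his argument as well as the halving method of Barzdin and Freivalds [3] (see also [1,20]). Characteristic samples have recently been studied for $\omega$-automata [2] and linear temporal logic [7].

### 1.2 Related work on concept learning in description logics

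The following results are closest to ours.

- The main theorem of [11] (Theorem 6.2 there) concerns $\mathcal{ALC}$ with any of inverse roles ($I$), number restrictions bounded by $k$ ($Q_k$) and local reflexivity ($\mathsf{Self}$). For every target it gives a training system on which the algorithm MiMoD is correct. This property is called *C-learnability*. The system realizes every satisfiable concept up to the modal depth of the target, so its size is a tower of exponentials. The authors point out that the construction fails for nominals and for the universal role.
- Tran et al. [22] obtained a version for knowledge bases, which also allows functionality and bounded unqualified number restrictions.
- Ten Cate, Dalmau, Koudijs and Ozaki [6,9,10] studied finite sets of examples that only one concept fits, up to equivalence. Such sets have polynomial size for $\mathcal{ELI}$, need non-elementary size for the fragment with $\forall,\exists,\sqcap,\sqcup$, and do not exist in general for $\mathcal{ALC}$.

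Nguyen and Szałas [21] introduced concept learning by bisimulation-based granulation. Bounded fitting [8,12] searches for a shortest fitting concept and has PAC guarantees, which concern approximate correctness. Funk et al. [12] also showed that some fitting $\mathcal{ALCQI}$ concept can be computed in polynomial time whenever one exists. We know of no earlier tight bounds on the data needed for correct learning in $\mathcal{ALC}$ or its extensions.

### 1.3 Our contributions

To the features of [11] we add nominals ($\mathsf{Nom}$), the universal role ($U$) and unbounded number restrictions in binary notation ($Q$). We call $Q_k$ (for $k\ge2$) and $Q$ *counting features*. A set $\Phi$ of features is *tame* unless it contains $I$, a counting feature, and at least one of $\mathsf{Nom}$ and $U$. Table 1 assigns a function $g_\Phi$ to every tame set.

**Table 1** The optimal size of the training data is $2^{\Theta(g_\Phi(n))}$

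| Features | $g_\Phi(n)$ |
|---|---|
| $\Phi\subseteq\{Q_k\}$ | $\sqrt{n\log n}$ |
| any other $\Phi$ that does not combine $I$ with a counting feature | $n$ |
| $\{I,Q_k\}$ or $\{I,Q_k,\mathsf{Self}\}$ | $n\log n$ |
| $\{I,Q\}$ or $\{I,Q,\mathsf{Self}\}$ | $n^2$ |

Our main result, Theorem 6.4, says the following for targets of length at most $n$.

- Correct learning from characteristic samples is possible exactly when $\Phi$ is tame. For each $k$, this covers 36 of the 48 feature sets, compared with 8 in [11].
- The size in Table 1 is sufficient, and it is necessary for every learner. The same holds for $\Theta(n)$ labelled elements.
- Without $\mathsf{Nom}$ and $U$, one training system suffices. With either of them, $\Theta(n)$ systems are necessary and sufficient.
- If the interpretations may depend on the target only through $n$, the optimal size is $2^{\Theta(n+g_\Phi(n))}$. A polynomial-time learner attains it.

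We also show that MiMoD needs non-elementary characteristic samples, so a change of algorithm is unavoidable.

Our learners adapt the classical enumeration and halving methods, and they reduce the problem to the size of smallest models. We then determine that size for every feature set. In particular, we prove matching bounds $2^{\Theta(\sqrt{n\log n})}$ for $\mathcal{ALC}$, for which we know no earlier source.

### 1.4 The structure of this paper

Section 2 fixes the logics and the learning model. Sections 3 and 4 bound the size of smallest models from above and below. Section 5 describes two algorithms, and Sect. 6 proves the main theorem. Section 7 draws consequences for learning with queries, and Sect. 8 concludes.

## 2 Notation and semantics of description logics

Fix a finite signature $\Sigma$ of individual names, concept names and role names. For the lower bounds we assume that it contains an individual name $a$, two concept names $A,B$ and a role name $r$. Constants in asymptotic notation may depend on $\Sigma$ and $k$. Logarithms have base 2.

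A *set of features* $\Phi$ consists of some of $I,\mathsf{Self},\mathsf{Nom},U$ and at most one counting feature. A *role* is a role name $s$ or, if $I\in\Phi$, an inverse $s^-$. A number $h\geq1$ is *admissible* if $h=1$, or $Q_k\in\Phi$ and $h\le k$, or $Q\in\Phi$. The language $\mathcal L_\Phi$ has the following concepts.

- The *atomic* concepts are $\top$, the concept names, the nominals $\{b\}$ for individual names $b$ (if $\mathsf{Nom}\in\Phi$), and $\exists s.\mathsf{Self}$ for role names $s$ (if $\mathsf{Self}\in\Phi$).
- From concepts $C,D$ we form $\neg C$, $C\sqcap D$, the *restrictions* ${\ge}h\,R.C$ for roles $R$ and admissible $h$, and $\exists U.C$ (if $U\in\Phi$).

Interpretations $\mathcal I=\langle\Delta^{\mathcal I},\cdot^{\mathcal I}\rangle$ and the Boolean constructors are as usual. An element $x$ satisfies $\{b\}$ if $x=b^{\mathcal I}$, and it satisfies $\exists s.\mathsf{Self}$ if $s^{\mathcal I}(x,x)$. It satisfies ${\ge}h\,R.C$ if it has at least $h$ $R$-successors in $C^{\mathcal I}$, which we call *witnesses*. It satisfies $\exists U.C$ if $C^{\mathcal I}\ne\emptyset$. A *model* of $C$ is an interpretation with $C^{\mathcal I}\neq\emptyset$. Two concepts are *equivalent* if they have the same extension in every interpretation.

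We use $\bot,\sqcup,\to,\exists R,\forall R,\forall U$ and ${<}h\,R$ as the usual abbreviations. We write $D^1$ for $D$ and $D^0$ for $\neg D$. The prefixes $\exists r^j$ and $\forall r^j$ denote $j$ nested restrictions.

The *length* $|C|$ is the number of nodes in the syntax tree of $C$, where a node ${\ge}h\,R$ counts $1+\lfloor\log h\rfloor$. Expanding abbreviations changes length by at most a constant factor. The *modal depth* $\mathsf{mdepth}(C)$ is the nesting depth of restrictions.

Let $\mathcal L^n_\Phi$ be the set of concepts of length at most $n$. It has $2^{\Theta(n)}$ members, and the numbers occurring in them are below $2^n$. We list all concepts as $C_1,C_2,\dots$ by length, breaking ties lexicographically. The first concept equivalent to $C$ is denoted by $C^*$.

A *training system* is a finite interpretation in which some elements are labelled positive or negative. It is *fully labelled* if all elements are, as they are for MiMoD. An *example* is a labelled element together with its interpretation. A *sample* $S$ is a finite set of training systems, and its *size* $\|S\|$ is the sum of the cardinalities of their domains. A concept *fits* $S$ if it holds at all positive examples and at no negative one. A *learner* maps samples to concepts.

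**Definition 2.1** A sample $S$ is *characteristic* for $C$ and a given learner if $C$ fits $S$ and the learner returns a concept equivalent to $C$ on every sample $S'\supseteq S$ that $C$ fits. The language $\mathcal L_\Phi$ is *robustly C-learnable* if there is a computable learner for which every concept has a characteristic sample.

The clause about $S'$ is the standard one [14,15,18]. Without it, a learner that ignores all labels and returns $C_{\|S\|}$ would learn every concept. MiMoD satisfies the clause when applied to disjoint unions of fully labelled systems. This follows from [11, Theorem 6.1], because a universal interpretation stays universal when a component is added.

Our upper bounds give a stronger guarantee. Two elements, possibly of different interpretations, are *indiscernible* if they satisfy the same concepts. A sample $S'$ *covers* $S$ if $\|S'\|\ge\|S\|$ and every example of $S$ is indiscernible from an example of $S'$ with the same label. We call $S$ *strongly characteristic* for $C$ if $C$ fits $S$ and the learner returns $C^*$ on every sample that covers $S$ and that $C$ fits.

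**Lemma 2.2** *A strongly characteristic sample for $C$ is characteristic. It stays strongly characteristic if all its elements are labelled according to $C$. If $\mathsf{Nom},U\notin\Phi$ and the sample is non-empty, it also stays so when its systems are replaced by their disjoint union.*

*Proof* Covering is transitive, and both supersets and full labellings cover the original sample. Without $\mathsf{Nom}$ and $U$, disjoint unions preserve the truth of concepts at every element, however individual names are interpreted. So the disjoint union covers the sample too. □

## 3 Small models

Let $\mu_\Phi(n)$ be the least $m$ such that every satisfiable concept of $\mathcal L^n_\Phi$ has a model with at most $m$ elements, or $\infty$ if there is no such $m$. From now on, $n\ge2$.

The first lemma combines two bounds on a layer of a model. A layer is at most $kn$ times as large as the previous one, and it can be shrunk whenever few subconcepts refer to it.

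**Lemma 3.1** *If $\Phi\subseteq\{Q_k\}$, then $\mu_\Phi(n)\le 2^{O(\sqrt{n\log n})}$.*

*Proof* Put $k=1$ if $\Phi=\emptyset$. Let $C\in\mathcal L^n_\Phi$, $x_0\in C^{\mathcal I}$ and $d=\mathsf{mdepth}(C)<n$. For $0\le j\le d$, let $\Gamma_j$ be the set of subconcepts that occur in $C$ within the scope of exactly $j$ restrictions. Then $\sum_j|\Gamma_j|\le n$. The *$j$-type* of an element is the set of members of $\Gamma_j$ that it satisfies.

We define sets $W_j\subseteq\Delta^{\mathcal I}$ and an interpretation $\mathcal J$ on the pairs $(x,j)$ with $x\in W_j$. The pair $(x,j)$ inherits the concept names of $x$. Start with $W_0=\{x_0\}$, and proceed from $W_j$, for $j<d$, as follows.

1. For $x\in W_j$ and each role name $s$, let $N_s(x)$ be obtained by choosing $h$ witnesses for every restriction ${\ge}h\,s.D\in\Gamma_j$ true at $x$. Thus $\sum_s|N_s(x)|\le kn$.
2. From the union of all these sets, keep $k$ elements of each $(j+1)$-type, or all elements of that type if there are fewer. The result is $W_{j+1}$.
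3. If a $(j+1)$-type occurs $c$ times in $N_s(x)$, draw $s$-edges from $(x,j)$ to $\min(c,k)$ pairs $(y,j+1)$ with $y\in W_{j+1}$ of that type.

For $D\in\Gamma_{j+1}$, compare the number of elements of $D^{\mathcal I}$ in $N_s(x)$ with the number of $s$-successors $(y,j+1)$ of $(x,j)$ such that $y\in D^{\mathcal I}$. These numbers are equal or both at least $k$. Moreover, $x$ satisfies a restriction ${\ge}h\,s.D\in\Gamma_j$ iff the first number is at least $h$. Induction on $D$ therefore gives
$$(x,j)\in D^{\mathcal J}\iff x\in D^{\mathcal I}\qquad(D\in\Gamma_j,\ x\in W_j).$$
So $\mathcal J$ is a model of $C$.

By construction, $|W_{j+1}|\le kn|W_j|$ and $|W_j|\le k2^{|\Gamma_j|}$. Put $\sigma=\sqrt{n\log n}$. Given $j$, take the largest $i\le j$ such that $i=0$ or $|\Gamma_i|\le\sigma$. Each of $\Gamma_{i+1},\dots,\Gamma_j$ has more than $\sigma$ members, so $j-i\le n/\sigma$. Hence
$$|W_j|\le k2^{\sigma}(kn)^{n/\sigma}=2^{O(\sqrt{n\log n})}.$$
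There are at most $n$ layers. □

The next two lemmas use the standard methods of filtration and unravelling [4]. We include the proofs to account for loops and numbers.

**Lemma 3.2** *If $\Phi$ does not combine $I$ with a counting feature, then $\mu_\Phi(n)\le 2^{2n}$.*

*Proof* Let $\mathcal I$ be a model of $C\in\mathcal L_\Phi^n$, and let $K$ be the largest number in $C$, or 1 if there is none. The *type* of an element is the set of subconcepts of $C$ that it satisfies. Keep $K+1$ elements of each type, or all of them if there are fewer. The resulting set $W$ has at most $(K+1)2^n\le2^{2n}$ elements.

Define $\mathcal J$ on $W$ by inheriting concept names and loops from $\mathcal I$. If $\{b\}$ occurs in $C$, then $b^{\mathcal I}$ is the only element of its type, and we put $b^{\mathcal J}=b^{\mathcal I}$. Other individual names are interpreted arbitrarily. Edges between distinct elements are defined in one of two ways.

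- *Case: $\Phi$ has no counting feature.* Put $s^{\mathcal J}(x,y)$ if $\mathcal I$ has an $s$-edge from an element of the type of $x$ to an element of the type of $y$. Consider a subconcept $\exists R.D$ and $x\in W$. If $x$ has an $R^{\mathcal J}$-successor in $D^{\mathcal I}$, then $\exists R.D$ belongs to its type. Conversely, let $y$ be a witness for $x$ in $\mathcal I$. If $y=x$, the loop has been kept. Otherwise $W\setminus\{x\}$ contains an element of the type of $y$, and that element is an $R^{\mathcal J}$-successor of $x$.
- *Case: $I\notin\Phi$.* If $x$ has $c$ $s$-successors of type $\tau$ in $\Delta^{\mathcal I}\setminus\{x\}$, draw $s$-edges from $x$ to $\min(c,K)$ elements of type $\tau$ in $W\setminus\{x\}$. Enough such elements have been kept.

In both cases, for every subconcept ${\ge}h\,R.D$, an element of $W$ has at least $h$ $R^{\mathcal J}$-successors in $D^{\mathcal I}$ iff it has at least $h$ $R^{\mathcal I}$-successors there. Also, every non-empty extension of a subconcept meets $W$, which handles $\exists U$. By induction, $D^{\mathcal J}=D^{\mathcal I}\cap W$ for all subconcepts $D$. In particular, $C^{\mathcal J}\ne\emptyset$. □

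**Lemma 3.3** *Let $\mathsf{Nom},U\notin\Phi$ and $K\ge1$. Every satisfiable $C\in\mathcal L^n_\Phi$ whose numbers are at most $K$ has a model with at most $(nK+1)^n$ elements. This is $2^{O(n\log n)}$ for $Q_k$ and $2^{O(n^2)}$ for $Q$.*

*Proof* Let $x_0\in C^{\mathcal I}$ and $d=\mathsf{mdepth}(C)$. For each $x$, form $N(x)$ by choosing $h$ witnesses for every subconcept ${\ge}h\,R.D$ true at $x$. Then $|N(x)|\le nK$.

The domain of $\mathcal J$ consists of the sequences $x_0\dots x_j$ with $j\le d$ in which each $x_{i+1}$ belongs to $N(x_i)$, differs from $x_i$ and, if $i>0$, differs from $x_{i-1}$. There are at most $(nK+1)^d$ of them. A sequence $p$ inherits the concept names of its last element $\ell(p)$. Call $p$ and $q$ *adjacent* if they are equal or one extends the other by one element. Put $s^{\mathcal J}(p,q)$ iff $p,q$ are adjacent and $s^{\mathcal I}(\ell(p),\ell(q))$.

Let $p=x_0\dots x_j$ with $j<d$. On the sequences adjacent to $p$, the map $\ell$ is injective and its image contains $N(x_j)$. Thus $\ell$ maps the $R$-successors of $p$ injectively to $R$-successors of $x_j$, and it reaches all those that lie in $N(x_j)$.

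Induction on the subconcept $D$ now shows that $x_0\dots x_j\in D^{\mathcal J}$ iff $x_j\in D^{\mathcal I}$, whenever $\mathsf{mdepth}(D)\le d-j$. For a restriction, the induction hypothesis applies to all adjacent sequences, since they extend to position at most $j+1$. Take $j=0$ and $D=C$. □

## 4 Concepts that need large models

Halpern and Moses [17] gave modal formulas of length $O(d^2)$ that force a binary tree of depth $d$. The next construction gains a factor $\sqrt{\log n}$ in the exponent by fixing logarithmically many bits at each level. As in [16], paths replace additional concept names.

**Lemma 4.1** *For every $\Phi$, $\mu_\Phi(n)\ge2^{\Omega(\sqrt{n\log n})}$.*

*Proof* Let $d\ge4$ and $b=\lfloor\frac12\log d\rfloor$. Write $\Diamond D$ for $\exists r.(\neg B\sqcap D)$ and $\Box D$ for $\neg\Diamond\neg D$. Define
$$
\begin{aligned}
P_{j,i}&=\exists r.(B\sqcap\exists r^j.(A\sqcap\exists r^i.A)) &&(0\le j\le d,\ 1\le i\le b),\\
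\mathit{Branch}&=\mathop{\sqcap}_{u\in\{0,1\}^b}\Diamond\mathop{\sqcap}_{i=1}^b P_{0,i}^{u_i},\\
\mathit{Copy}_j&=\mathop{\sqcap}_{i=1}^b\ \mathop{\sqcap}_{\beta\in\{0,1\}}\bigl(P_{0,i}^{\beta}\to\Box^{d-j}P_{j,i}^{\beta}\bigr) &&(1\le j\le d),\\
H_d&=\mathop{\sqcap}_{j=1}^d\bigl(\Box^{j-1}\mathit{Branch}\sqcap\Box^j\mathit{Copy}_j\bigr).
\end{aligned}
$$
We have $|\mathit{Branch}|=O(2^bb^2)=O(d)$ and $|\mathit{Copy}_j|=O(bd)$. Hence $|H_d|=O(d^2\log d)$.

Suppose that $x_0$ satisfies $H_d$, and let $u^1,\dots,u^d\in\{0,1\}^b$. By $\mathit{Branch}$, there is a $\Diamond$-path $x_0,\dots,x_d$ on which $x_j$ satisfies $P_{0,i}$ iff $u^j_i=1$, for $1\le j\le d$. By $\mathit{Copy}_j$, its end $x_d$ satisfies $P_{j,i}$ iff $u^j_i=1$. Different tuples thus give different ends, so the model has at least $2^{bd}$ elements.

To satisfy $H_d$, take the $r$-tree of all sequences $(u^1,\dots,u^j)$ with $j\le d$, and put none of its nodes in $A$ or $B$. A *$(j,i)$-tag* of a node $x$ is an $r$-path $x,y_0,\dots,y_{j+i}$ through new elements, with $B$ true only at $y_0$ and $A$ true only at $y_j$ and $y_{j+i}$. A tree node satisfies $P_{j,i}$ iff it has a $(j,i)$-tag. Give the node $(u^1,\dots,u^j)$, for $j\geq 1$, a $(0,i)$-tag whenever $u^j_i=1$. In addition, give the leaf $(u^1,\dots,u^d)$ a $(j,i)$-tag whenever $u^j_i=1$. The root then satisfies $H_d$.

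Finally, take $d=\lfloor\varepsilon\sqrt{n/\log n}\rfloor$ for a small constant $\varepsilon>0$. For large $n$, we get $|H_d|\le n$ and $bd=\Omega(\sqrt{n\log n})$. □

For logics with inverse roles we use the *subdivision* of a directed graph. It keeps the vertices, called *old* elements, and replaces each edge $e=(x,y)$ by three new elements and four $r$-edges:
$$x\to u_e\to v_e\leftarrow w_e\leftarrow y,\qquad u_e\in A,\quad w_e\notin A.$$
Let $\rho$ be the role sequence $r,r,r^-,r^-$, and let $\forall\rho^m$ stand for $m$ repetitions of $\forall r.\forall r.\forall r^-.\forall r^-$. In a subdivision, a $\rho$-path from an old element ends at an old element. In any interpretation, an element satisfying $\exists r^2.\top$ has a $\rho$-path to itself. Consequently:

(∗) If $x$ satisfies $\exists r^2.\top\sqcap\forall\rho^m.F$, then $F$ holds at every element reachable from $x$ in *at most* $m$ $\rho$-steps.

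**Lemma 4.2** *If $\Phi$ contains one of $Q,U,\mathsf{Self},\mathsf{Nom},I$, then $\mu_\Phi(n)\ge2^{\Omega(n)}$.*

*Proof* For $Q$, use ${\ge}2^m\,r.\top$. For the other features, let $\Diamond$ be an existential operator for some binary relation, let $\Box$ be its dual, and put
$$F=\Diamond A\sqcap\Diamond\neg A\sqcap(A\to\Box^mB)\sqcap(\neg A\to\Box^m\neg B).$$
Suppose that $F$ holds at all elements reachable from $x_0$ in at most $2m$ steps of this relation. For $u\in\{0,1\}^m$, choose a path $x_0,x_1,\dots,x_m$ on which $x_i$ satisfies $A$ iff $u_i=1$. Assume that the paths for $u$ and $u'$ have the same end although $u_i\ne u'_i$. After $i$ further steps we reach an element that lies $m$ steps after both $x_i$ and $x'_i$. It satisfies both $B$ and $\neg B$, which is impossible. So there are at least $2^m$ elements.

On the other hand, $F$ holds everywhere in the following de Bruijn graph. The vertices are the words $z_0\dots z_m$ over $\{0,1\}$, with edges to $z_1\dots z_m0$ and $z_1\dots z_m1$. The name $A$ holds iff $z_m=1$, and $B$ holds iff $z_0=1$. The all-zero word has a loop.

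For $U$, $\mathsf{Self}$ and $\mathsf{Nom}$, take $\Diamond=\exists r$ and, respectively,
$$\forall U.F,\qquad \exists r.\mathsf{Self}\sqcap\forall r^{2m}.F,\qquad \{a\}\sqcap\exists r.\{a\}\sqcap\forall r^{2m}.F.$$
Each of these enforces $F$ within $2m$ steps. Each holds at the all-zero word, which we name $a$.

For $I$, take
$$\Diamond D=\exists r.(A\sqcap\exists r.\exists r^-.(\neg A\sqcap\exists r^-.D))$$
and the concept $\exists r^2.\top\sqcap\forall\rho^{2m}.F$. Every $\Diamond$-step is a $\rho$-step, so (∗) enforces $F$ within $2m$ steps. In the subdivision of the de Bruijn graph, the $\Diamond$-steps from old elements are exactly the original edges. Hence the concept holds at every old element.

All these concepts have length $O(m)$. □

**Lemma 4.3** *If $I,Q_k\in\Phi$, then $\mu_\Phi(n)\ge2^{\Omega(n\log n)}$. If $I,Q\in\Phi$, then $\mu_\Phi(n)\ge2^{\Omega(n^2)}$.*

*Proof* For $Q$, put $b=2^m$ and $\mathit{Br}={\ge}b\,r.A$. For $Q_k$, put $b=\lceil\sqrt m\rceil$ and
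$$\mathit{Br}=\mathop{\sqcap}_{i=1}^b\exists r.(A\sqcap\exists r^i.\top\sqcap\neg\exists r^{i+1}.\top).$$
In both cases, $\mathit{Br}$ has length $O(m)$ and forces at least $b$ $r$-successors in $A$. Define
$$
\begin{aligned}
G_w&=\neg A\sqcap({<}2\,r.\top)\sqcap\exists r^-.({<}2\,r.\neg A),\\
G_u&=({<}2\,r^-.\top)\sqcap\exists r.\bigl(({<}2\,r^-.A)\sqcap\exists r^-.G_w\bigr),\\
G&=\mathit{Br}\sqcap\forall r.(A\to G_u),\\
H&=\exists r^2.\top\sqcap\forall\rho^m.G.
\end{aligned}
$$
Then $|H|=O(m)$.

Take the subdivision of the infinite $b$-ary tree. For the $i$-th edge $e$ leaving each vertex, attach to $v_e$ an outgoing $r$-path through $i-1$ new elements. The $\rho$-paths from old elements are unchanged, and all old elements satisfy $G$. So $H$ is satisfiable.

Now let $x_0$ satisfy $H$ in any interpretation. For each $u$ satisfying $G_u$, choose elements $u\to v\leftarrow w\leftarrow y$ as required by $G_u$, and put $f(u)=y$. By the number restrictions, $y$ determines $w$, which determines $v$, which determines $u$ among the elements of $A$. Thus $f$ is injective on $A\sqcap G_u$.

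Let $X_0=\{x_0\}$. For $j<m$, let $X_{j+1}$ be the image under $f$ of the set of $r$-successors in $A$ of elements of $X_j$. The elements of $X_j$ lie $j$ $\rho$-steps from $x_0$, so they satisfy $G$ by (∗). Each has at least $b$ successors in $A\sqcap G_u$, and each such successor has only one predecessor. Hence $|X_{j+1}|\ge b|X_j|$ and $|X_m|\ge b^m$. This is at least $m^{m/2}$ for $Q_k$, and it is $2^{m^2}$ for $Q$. □

The remaining logics are well known to lack the finite model property. The second concept below uses the spy-point technique of [5].

**Lemma 4.4** *If $\Phi$ is not tame, then some satisfiable concept has no finite model.*

*Proof* According to whether $U$ or $\mathsf{Nom}$ is available, use one of
$$
\begin{gathered}
\neg\exists r^-.\top\ \sqcap\ \forall U.\exists r.({<}2\,r^-.\top),\\
\{a\}\ \sqcap\ \exists r^-.\neg\exists r^-.\top\ \sqcap\ \forall r^-.\exists r.\bigl(\exists r.\{a\}\sqcap({<}2\,r^-.\top)\bigr).
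\end{gathered}
$$
The first holds at 0 in the natural numbers with the successor relation. For the second, add an element $a$ with an edge from every number to $a$.

In any model, let $X$ be the whole domain in the first case and the set of $r$-predecessors of $a$ in the second. Every $x\in X$ has a successor in $X$ whose only predecessor is $x$. This gives an injection $X\to X$. Some element of $X$ has no predecessor, so the injection is not onto and $X$ is infinite. □

The lemmas of Sects. 3 and 4 together give the following theorem.

**Theorem 4.5** *If $\Phi$ is tame, then $\mu_\Phi(n)=2^{\Theta(g_\Phi(n))}$. Otherwise, $\mu_\Phi(n)=\infty$ for all large $n$.*

**Corollary 4.6** *For tame $\Phi$, there is a computable integer function $w$ with $2\le w(n)\le2^{O(g_\Phi(n))}$ such that any two non-equivalent concepts of $\mathcal L^n_\Phi$ differ in an interpretation with at most $w(n)$ elements.*

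*Proof* If $C$ and $D$ are not equivalent, then $C\sqcap\neg D$ or $D\sqcap\neg C$ is satisfiable. Both have length at most $2n+2$. The bounds of Sect. 3 are explicit, and $g_\Phi(2n+2)=O(g_\Phi(n))$. □

## 5 Two concept learning algorithms

Neither algorithm is given the length of the target. Both use the following form of granulation, which for $\mathcal{ALCQI}$ is known from [12] (see also [11,21]).

**Lemma 5.1** *Given a sample $S$, one can decide in polynomial time which of its elements are indiscernible and whether some concept fits $S$. If one does, such a concept can be computed in polynomial time, written with shared subconcepts.*

*Proof* Let $\Delta$ be the disjoint union of the domains, and evaluate concepts at each element within its own system. We maintain a partition of $\Delta$ in which each block $Y$ is the extension of a concept $C_Y$. Initially there is one block, with concept $\top$.

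The *selectors* are the atomic concepts, the concepts ${\ge}h\,R.C_Y$ with admissible $h\le\|S\|$, and $\exists U.C_Y$ if $U\in\Phi$. While some selector $D$ splits a block $Z$, replace $Z$ by the blocks with concepts $C_Z\sqcap D$ and $C_Z\sqcap\neg D$. There are at most $\|S\|$ splits, and each is found in polynomial time.

At the end, every extension is a union of blocks. This follows by induction on concepts. For ${\ge}h\,R.D$, the number of $R$-successors in any one block, truncated at $h$, is constant on each block. The same is therefore true of the number of $R$-successors in a union of blocks. The other cases are immediate.

The blocks are thus the indiscernibility classes. Some concept fits $S$ iff no block contains both labels. In that case, the union of the concepts of the blocks containing a positive example fits $S$. □

If no concept fits the input $S$, both algorithms return $\top$. We now assume that some concept fits.

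The first algorithm, **MiLen** (minimizing length), is bounded fitting [8,12] with a cutoff.

1. If one of $C_1,\dots,C_{\|S\|}$ fits $S$, return the first that does.
2. Otherwise, return the concept given by Lemma 5.1.

Since $|\mathcal L^n_\Phi|=2^{\Theta(n)}$, the concepts in step 1 can be generated and tested in polynomial time. So MiLen runs in polynomial time.

The second algorithm uses a halving *predictor* [3,20]. Its state consists of a number $N$ and a non-empty set $V\subseteq\mathcal L^N_\Phi$. Initially, $N=1$ and $V=\mathcal L^1_\Phi$. Given an element of a finite interpretation, it guesses the label assigned by the majority of $V$, with ties counted as positive. It is then told a label. If its guess was wrong, it deletes from $V$ the concepts that supported the guess. If $V$ becomes empty, it doubles $N$ and resets $V$ to $\mathcal L^N_\Phi$.

**Lemma 5.2** *On any sequence labelled according to a concept $C\in\mathcal L^n_\Phi$, the predictor makes $O(n)$ mistakes.*

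*Proof* Each mistake deletes at least half of $V$. So at most $1+\log|\mathcal L^N_\Phi|=O(N)$ mistakes occur for each value of $N$. Once $N\ge n$, the concept $C$ belongs to $V$ and is never deleted. Hence $N$ ranges over powers of two below $2n$. □

Fix an effective list $e_1,e_2,\dots$ of all pairs $(\mathcal I,x)$ with $x\in\Delta^{\mathcal I}=\{1,\dots,m\}$, in order of non-decreasing $m$. For $t\ge0$, put $M_t=2^{2^t}$, and let $p_t$ be the number of pairs with $m\le M_t$.

The algorithm **Vote** labels this list by prediction and uses the sample to correct the predictions. For $i=1,2,\dots$, it performs the following steps.

1. If $S$ has an example indiscernible from $e_i$, let $\beta_i$ be the label of that example. Otherwise, let $\beta_i$ be the predictor's guess for $e_i$. Update the predictor with $e_i$ and $\beta_i$.
2. If $i=p_t$ for some $t$, test whether some concept agrees with the labels $\beta_1,\dots,\beta_i$ on $e_1,\dots,e_i$.
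   - If none does, return the concept given by Lemma 5.1 for $S$.
   - Otherwise, let $D_t$ be the first that does. If $D_t$ fits $S$, return it.

All steps are effective by Lemma 5.1. When $M_t\ge\|S\|$, every example of $S$ is isomorphic to some $e_i$ with $i\le p_t$, so $D_t$ fits $S$ if it exists. Thus Vote terminates and returns a fitting concept. It does not run in polynomial time.

## 6 Robust C-learnability in description logics

**Theorem 6.1** *Let $\Phi$ be tame. Given $n$, one can construct a set $\mathcal U_n$ of $2^{O(n)}$ interpretations, with $2^{O(n+g_\Phi(n))}$ elements in total, that has the following property. For every $C\in\mathcal L^n_\Phi$, labelling $\mathcal U_n$ fully according to $C$ gives a strongly characteristic sample for $C$ and MiLen.*

*Proof* For every ordered pair of non-equivalent concepts of $\mathcal L^n_\Phi$, choose an interpretation with at most $w(n)$ elements in which they differ. By Corollary 4.6, this can be done by exhaustive search. Make the domains pairwise disjoint, and let $\mathcal U_n$ consist of these interpretations. The size bounds follow. Every concept is non-equivalent to at least one of $\top$ and $\neg\top$, so $|\mathcal U_n|\ge|\mathcal L^n_\Phi|$.

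Let $S'$ cover the labelled sample, and let $C$ fit $S'$. Since $\|S'\|\ge|\mathcal L^n_\Phi|$, the concept $C^*$ is among those tested in step 1, and it fits $S'$. Every earlier concept lies in $\mathcal L_\Phi^n$ and is not equivalent to $C$. It therefore differs from $C$ in $\mathcal U_n$ and does not fit $S'$. So MiLen returns $C^*$. □

**Theorem 6.2** *Let $\Phi$ be tame. For every $C\in\mathcal L^n_\Phi$, one can construct a strongly characteristic sample for $C$ and Vote that has size $2^{O(g_\Phi(n))}$ and consists of $O(n)$ systems with one labelled element each.*

*Proof* Let $T$ be least with $M_T\ge w(n)$. Then $M_T\le w(n)^2$ and $T=O(\log n)$. For $t\le T$, let $D'_t$ be the first concept that agrees with $C$ on $e_1,\dots,e_{p_t}$. It equals or precedes $C^*$, and $D'_T=C^*$ by Corollary 4.6.

The sample $S$ contains the following examples, each forming one system and labelled according to $C$:

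(a) the pairs among $e_1,\dots,e_{p_T}$ at which the predictor errs when it is run on this sequence with the labels given by $C$;

(b) for each $t<T$ with $D'_t\ne C^*$, a pair with at most $w(n)$ elements at which $D'_t$ and $C$ differ.

By Lemma 5.2, there are $O(n)$ examples. Each has at most $w(n)^2$ elements, so $\|S\|\le2^{O(g_\Phi(n))}$.

Run Vote on a sample $S'$ that covers $S$ and that $C$ fits. We show by induction on $i\le p_T$ that $\beta_i$, if computed, is the label that $C$ gives to $e_i$. This is clear if $S'$ has an example indiscernible from $e_i$. Otherwise, $e_i$ is not among the pairs in (a). By the induction hypothesis, the predictor is in the same state as in the run that defined (a), so its guess is correct.

Hence $D_t=D'_t$ at every stage $t\le T$ that is reached. If $D_t\ne C^*$, then $D_t$ does not fit $S'$, by (b). If $D_t=C^*$, it is returned. This happens at stage $T$ at the latest. □

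The lower bounds do not require the learner to be computable. Their proof also applies to learners that accept only fully labelled samples.

**Theorem 6.3** *Suppose that every concept of $\mathcal L_\Phi$ has a characteristic sample for some fixed learner. Then $\Phi$ is tame. Moreover, the following hold for all large $n$ and every choice of characteristic samples $S_C$ for $C\in\mathcal L^n_\Phi$.*

1. *Some $S_C$ has size at least $\mu_\Phi(n)$.*
2. *Some $S_C$ has $\Omega(n)$ examples. If $\mathsf{Nom}\in\Phi$ or $U\in\Phi$, then some $S_C$ has $\Omega(n)$ systems.*
3. *If all $S_C$ use the same interpretations, then these have $2^{\Omega(n)}$ elements in total.*

*Proof* We use the non-clashing property [19]. If $C$ and $D$ both fit the union of their characteristic samples, then the output on that union is equivalent to both. So non-equivalent concepts must differ at an example of that union.

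A satisfiable concept without finite models differs from $\bot$ at no example. By Lemma 4.4, $\Phi$ is tame.

For the first assertion we follow [18]. Fix a characteristic sample $S_0$ for $\bot$, independently of $n$, and let $n$ be so large that $\mu_\Phi(n)>\|S_0\|$. Take a satisfiable $C\in\mathcal L^n_\Phi$ whose smallest model has $\mu_\Phi(n)$ elements. Then $S_0\cup S_C$ contains a model of $C$. This model is too large to lie in $S_0$, so it lies in $S_C$.

For the second assertion, put $X_i=\exists r^i.A$ for $1\le i\le t$. The *profile* of an element is the vector of truth values of $X_1,\dots,X_t$ there. Every vector is the profile of the first element of some $r$-path. A function $f:\{0,1\}^t\to\{0,1\}$ of the profile is expressed by
$$D_f=(X_t\sqcap D_{f_1})\sqcup(\neg X_t\sqcap D_{f_0}),$$
where $f_\beta$ fixes the last argument to $\beta$ and the recursion ends with $\top$ or $\bot$. The maximal length $\lambda_t$ satisfies $\lambda_t\le2\lambda_{t-1}+O(t)$, so $\lambda_t=O(2^t)$. We can therefore choose $t$ with $2^t=\Omega(n)$ and $\lambda_t+2\le n$.

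We now count as in [19]. If $f$ and $f'$ differ only at $\alpha$, then $S_{D_f}$ or $S_{D_{f'}}$ has an example with profile $\alpha$. There are $2^{2^t}2^{t-1}$ such unordered pairs, and each pair $(f,\alpha)$ accounts for only one of them. Hence some $S_{D_f}$ has examples with at least $2^{t-1}$ different profiles.

If $U\in\Phi$, repeat the argument with $X_i=\exists U.(B\sqcap\exists r^i.A)$. All elements of a system then have the same profile, so $2^{t-1}$ systems are needed. If $\mathsf{Nom}\in\Phi$, repeat it with the original $X_i$ and the targets $\{a\}\sqcap D_f$. These targets can differ only at the element named $a$, so again each system contributes at most one profile.

For the third assertion, define concepts indexed by binary words:
$$E_\epsilon=\top,\qquad E_{\beta u}=A^\beta\sqcap\exists r.\top\sqcap\forall r.E_u.$$
The concepts $E_u$ with $u\in\{0,1\}^m$ have length $O(m)$ and are satisfiable on paths. By induction on $m$, they are pairwise disjoint. Choose $m=\Omega(n)$ such that they lie in $\mathcal L_\Phi^n$. Each must differ from $\bot$ in one of the common interpretations, so these have at least $2^m$ elements in total. □

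**Theorem 6.4** (Main theorem) *The language $\mathcal L_\Phi$ is robustly C-learnable iff $\Phi$ is tame. For tame $\Phi$ and targets of length at most $n$, the following worst-case bounds are optimal over all learners.*

1. *Characteristic samples have size $2^{\Theta(g_\Phi(n))}$ and $\Theta(n)$ examples. They consist of one training system if $\mathsf{Nom},U\notin\Phi$, and of $\Theta(n)$ systems otherwise. Vote attains these bounds simultaneously.*
2. *If the interpretations may depend on the target only through $n$, the size is $2^{\Theta(n+g_\Phi(n))}$. The polynomial-time algorithm MiLen attains this bound, with one training system if $\mathsf{Nom},U\notin\Phi$.*

*On these samples and their correctly labelled extensions, both algorithms return a shortest concept equivalent to the target.*

*Proof* The upper bounds follow from Theorems 6.1 and 6.2 and Lemma 2.2. The lower bounds follow from Theorems 4.5 and 6.3. □

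For non-tame $\Phi$, infinite models are the only obstacle. Apply the proof of Theorem 6.1 to the pairs of concepts that differ in some finite interpretation. It shows that MiLen still learns every concept up to equivalence over finite interpretations, though without the size bound.

We finally show that MiMoD cannot meet our bounds. For $\mathcal{ALC}$, it performs the granulation of Lemma 5.1 on one fully labelled system. Its selectors are the concept names and the concepts $\exists s.C_Y$, where $Y$ is any block created so far. It always uses a splitting selector of least modal depth. As soon as no block contains both labels, it returns the union of the concepts of the positive blocks [11, Sect. 5].

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Proposition 6.5** *Let $\Phi=\emptyset$, $d\ge2$ and $C=\exists r^d.\top$. Let $\mathcal T$ be a system fully labelled according to $C$. Suppose that on the disjoint union of $\mathcal T$ with any other such system, some run of MiMoD returns a concept equivalent to $C$. Then $\mathcal T$ has at least $\mathrm{tow}(d-1)/2$ elements.*

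*Proof* Call two elements *$j$-equivalent* if they satisfy the same concepts of modal depth at most $j$. We claim that every element $z$ that satisfies $C$ in a finite interpretation is $(d-1)$-equivalent to an element of $\mathcal T$.

Suppose that this fails for $z$. Add to $\mathcal T$ the unravelling from $z$ cut at height $d-1$. Its root $y$ is $(d-1)$-equivalent to $z$, and all its elements are negative. Consider a run that returns a concept $C'$ equivalent to $C$. Since $C'$ distinguishes $y$ from $z$, the run uses a selector of depth at least $d$.

For $j<d$, let $\mathcal P_j$ be the partition just before the first use of a selector of depth greater than $j$. Its blocks have concepts of depth at most $j$. They are not split by concept names or, when $j>0$, by $\exists s.C_Z$ with $Z\in\mathcal P_{j-1}$. By induction on $j$, they are the $j$-equivalence classes.

The block $Y\in\mathcal P_{d-1}$ of $y$ thus contains only added elements, so it contains no positive example. Every disjunct of $C'$ is therefore subsumed by the concept of another block of $\mathcal P_{d-1}$. Concepts of distinct blocks are disjoint in every interpretation, since they arise by successive splitting. As $z$ satisfies $C_Y$, it does not satisfy $C'$. This contradiction proves the claim.

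There are $\mathrm{tow}(j)$ finite $r$-trees whose roots are pairwise not $j$-equivalent: to pass from $j$ to $j+1$, put any subset of the previous trees below a new root. Take these trees for $j=d-2$. The first element of a path with $d-1$ edges is $(d-2)$-equivalent to at most one of their roots. Discard that tree, if there is one. Below a new root, put the path together with any subset of the remaining trees. This gives at least $\mathrm{tow}(d-1)/2$ roots that satisfy $C$ and are pairwise not $(d-1)$-equivalent. □

## 7 On concept learning using queries

An *interpretation query* [11] submits an interpretation $\mathcal I$ and receives the extension of the target in $\mathcal I$. Corollary 7.1 of [11] learns a concept of known modal depth with one query of non-elementary size. Theorem 6.1 and Lemma 2.2 give the following counterpart for a known bound on length.

**Corollary 7.1** *Let $\Phi$ be tame and $n$ be known. Every concept of $\mathcal L^n_\Phi$ can be learned with $2^{O(n)}$ interpretation queries, fixed in advance and of total size $2^{O(n+g_\Phi(n))}$. If $\mathsf{Nom},U\notin\Phi$, one query of that size suffices.*

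The exponential number of queries cannot be avoided in the remaining cases.

**Proposition 7.2** *If $\mathsf{Nom}\in\Phi$ or $U\in\Phi$, then every deterministic algorithm that learns $\mathcal L^n_\Phi$ from interpretation queries needs $2^{\Omega(n)}$ of them, even if it is adaptive.*

*Proof* Take the concepts $E_u$, $u\in\{0,1\}^m$, from the proof of Theorem 6.3. Consider the targets $\{a\}\sqcap E_u$ or, respectively, $\exists U.B\sqcap\forall U.(B\to E_u)$. They are satisfiable and have length $O(m)$. In any interpretation, at most one of them is non-empty. Answer every query with $\emptyset$. After fewer than $2^m$ queries, both $\bot$ and one of these targets agree with all answers. □

## 8 Concluding remarks

We have determined which extensions of $\mathcal{ALC}$ by $I$, $Q_k$, $Q$, $\mathsf{Self}$, nominals and the universal role are robustly C-learnable. For each learnable logic, we have found the required amount of data up to a constant factor in the exponent. We have also found the required numbers of labels and training systems up to a constant factor. In terms of the length of the target, the non-elementary training systems of [11] are replaced by systems of size at most $2^{O(n\log n)}$, and of size $2^{O(\sqrt{n\log n})}$ for $\mathcal{ALC}$.

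One gap remains. In the last three rows of Table 1, MiLen combines optimal size with polynomial running time. For $\mathcal{ALC}$, with or without $Q_k$, our bound for MiLen is $2^{O(n)}$, and the optimal size is attained only by the slower algorithm Vote. We do not know whether a polynomial-time learner can attain it.
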